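\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\bullet$\medskip}

\title{The shape of the steady state of a L\'evy process\\ under a control band policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the steady state of a L\'evy process kept in an interval by a control band policy, as in the cash management problem. For driftless Brownian motion the density is a trapezoid, and we ask how much of this shape survives the addition of jumps. Our main result is that, for every non-constant L\'evy process, the steady state is a mixture of the stationary laws of the process reflected in a nested family of intervals. When the origin is regular for both half-lines, we identify the mixture in terms of exit probabilities and mean exit times. We then determine when the steady state is unimodal. This holds for all bands with a single return level if and only if both ladder height renewal functions are concave. It holds for all bands if and only if, in addition, the two-sided exit probability is convex for every interval or concave for every interval. The last condition fails for every zero-mean process with jumps of both signs.
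\end{abstract}

\section{Introduction}

The standard operating rule in cash management is the control band. The manager chooses levels $a<\alpha\le\beta<b$, restores the balance to $\alpha$ when it falls to $a$ or below, and restores it to $\beta$ when it rises to $b$ or above. If the cash flow is a driftless Brownian motion, the steady-state density of the balance is a trapezoid with base $[a,b]$ and top $[\alpha,\beta]$. For $\alpha=\beta$ this is the triangle of Miller and Orr \cite{MO}. The trapezoid is unimodal, and it is a mixture of uniform laws on nested intervals. These two properties are equivalent, by a form of Khinchine's theorem \cite{DJ}. The second one, however, also has a dynamic meaning, because the uniform law is the stationary law of Brownian motion reflected in an interval. In this paper we ask what becomes of the two properties when the cash flow is a L\'evy process.

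Our first result, Theorem \ref{mix}, is that the dynamic form of the second property always survives. For every non-constant L\'evy process, the steady state under a band is a mixture of the stationary laws of the process reflected in nested intervals, which grow from $[\alpha,\beta]$ to $[a,b]$. When the origin is regular for both half-lines, the intervals are found by narrowing the band while keeping the proportion of withdrawals among all interventions fixed. The weights are then the increments of the mean time between interventions. If the mean is also finite, it follows that optimal trigger levels have the same long-run average cost as reflection at those levels with the fixed charges waived (Corollary \ref{cost}).

Unimodality, on the other hand, may be lost. In Section \ref{shape} we give necessary and sufficient conditions for it to hold under all bands with $\alpha=\beta$, and under all bands. The latter condition fails if there are jumps of both signs and either the mean is zero or there are no exponential moments. For the remaining processes with jumps of both signs, we leave it in terms of exit probabilities. In Section \ref{example} we express both conditions through the scale function when the jumps have one sign, and solve the case of exponential jumps.

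Control bands were shown to be optimal for Brownian cash flows by Harrison, Sellke and Taylor \cite{HST} and, for convex holding costs, by Dai and Yao \cite{DY}. Bar-Ilan, Perry and Stadje \cite{BPS} and Yamazaki \cite{Ya} evaluated their costs for certain jump diffusions and for spectrally one-sided processes, respectively. Our starting point is the paper of Lakner and Reed \cite{LR}, who prove a verification theorem for L\'evy cash flows and compute the steady state in the spectrally one-sided case. The closest precedents for Theorem \ref{mix} concern control at one boundary. They are the stochastic decompositions of Fuhrmann and Cooper \cite{FC} and Kella and Whitt \cite{KW}, and the representation of the cost of an inventory policy as an average of base-stock costs. Corollary \ref{cost} is a two-sided counterpart of an optimality condition that Zheng \cite{Zh} draws from that representation. With one boundary the reflected laws are translates of a single law, so the mixture is a convolution. With two boundaries they are not, and the barriers have to be paired correctly. Varying the interval is an old device, which goes back to Krein's work on convolution equations \cite{GK}. Subordinators with concave renewal function are called special \cite{SSV}, and Kyprianou and Rivero \cite{KR} relate them to concave scale functions. We are not aware of an earlier two-sided decomposition, or of a criterion for unimodality, for general L\'evy processes.

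\section{The Model}

Throughout, $Y$ is a non-constant real L\'evy process with L\'evy measure $\nu$. We write $P_x$ or $P_\eta$ for its law when it starts from a point $x$ or a distribution $\eta$. No moment condition is imposed unless stated. We call $Y$ \emph{regular} if under $P_0$ it enters both $(0,\infty)$ and $(-\infty,0)$ immediately. Every process of unbounded variation is regular \cite[Chapter VI]{Be}. For a measure $\mu$ we write $\mu f=\int f\,d\mu$, and $|\mu|$ for its total mass.

For an interval $I=[l,r]$, let
\[
\tau_I=\inf\{t\ge0: Y_t\notin(l,r)\},\qquad
G_I(x,A)=E_x\int_0^{\tau_I}1_A(Y_t)\,dt .
\]
The mean exit time $E_x\tau_I$ is bounded in $x$. If $l<r$, let
\[
h_I(x)=P_x[Y(\tau_I)\ge r],\qquad x\in\R,
\]
and abbreviate $h_{[0,L]}$ to $h_L$. Thus $h_I=0$ on $(-\infty,l]$ and $h_I=1$ on $[r,\infty)$. A pathwise comparison shows that $h_{[l,r]}(x)$ is nondecreasing in $x$ and nonincreasing in $l$ and in $r$. Some further elementary properties are collected in Lemma \ref{facts} in the Appendix.

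It is convenient to allow random return levels. Fix $a<\alpha\le\beta<b$ and probability measures $\eta_-$ on $(a,\alpha]$ and $\eta_+$ on $[\beta,b)$. The controlled process $X$ follows the increments of $Y$ inside $(a,b)$. On leaving downwards or upwards, it is moved at once to a point drawn from $\eta_-$ or $\eta_+$, respectively. The successive exit sides form a two-state Markov chain. By Lemma \ref{facts}(i), this chain has a unique invariant law $(1-p,p)$, where
\[
p=\frac{\eta_-h_{[a,b]}}{\eta_-h_{[a,b]}+1-\eta_+h_{[a,b]}}
\]
is the long-run proportion of withdrawals. Equivalently,
\begin{equation}\label{balance}
\eta h_{[a,b]}=p,\qquad\text{where }\eta=(1-p)\eta_-+p\eta_+ .
\end{equation}
By the renewal reward theorem, $t^{-1}\int_0^tf(X_s)\,ds\to\pi f$ almost surely for bounded Borel $f$, where
\begin{equation}\label{pi}
\pi=\frac{\eta G_{[a,b]}}{E_\eta\tau_{[a,b]}} .
\end{equation}

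\begin{definition}
The control band $(a,\alpha,\beta,b)$ is the policy above with $\eta_-=\delta_\alpha$ and $\eta_+=\delta_\beta$. Its steady state is the law $\pi$ in \eqref{pi}.
\end{definition}

Whenever $X_t$ has a limiting distribution, that distribution is $\pi$.

We also need the process reflected in $I=[l,r]$. For $l<r$ this is the solution $R_t=R_0+Y_t-Y_0+K^-_t-K^+_t\in I$ of the Skorokhod problem. Here $K^\pm$ are nondecreasing, $dK^-$ is carried by $\{t:R_t=l\}$, and $dK^+$ is carried by $\{t:R_t=r\}$. From any initial state, $R_t$ converges in distribution to a law $\varrho_I$. Siegmund duality \cite{Si,AAGP} states that $\varrho_{[0,L]}([L-x,L])$ is the $P_x$-probability that $Y$ leaves $[0,L)$ upwards. This probability lies between $h_L(x)$ and $h_L(x+)$, and so by right-continuity
\begin{equation}\label{dual}
\varrho_{[0,L]}([L-x,\infty))=h_L(x+),\qquad x\in\R .
\end{equation}
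For $l=r$ we set $\varrho_I=\delta_l$.

\section{Main Results}

Fix a band, and let $p$ and $\eta$ be as in \eqref{balance}. We call an interval $I$ of positive length \emph{balanced} if $\eta h_I=p$. For $I=[l,r]$ with $l<\alpha$ and $r>\beta$, this says that the band $(l,\alpha,\beta,r)$ has the same proportion of withdrawals as the original one.

\begin{theorem}\label{mix}
Let $Y$ be a non-constant L\'evy process and let $\pi$ be its steady state under the band $(a,\alpha,\beta,b)$. There exist nested intervals $I_w$, $\beta-\alpha\le w\le b-a$, with $I_w$ of length $w$ and $[\alpha,\beta]\subset I_w\subset[a,b]$, and a probability measure $M$, such that
\begin{equation}\label{mixture}
\pi=\int_{[\beta-\alpha,\,b-a]}\varrho_{I_w}\,M(dw).
\end{equation}
If $Y$ is regular, then for $w>\beta-\alpha$ one may take $I_w$ to be the leftmost balanced interval of length $w$ between $[\alpha,\beta]$ and $[a,b]$, with
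\begin{equation}\label{weights}
M(dw)=\frac{dm(w)}{m(b-a)},\qquad m(w)=E_\eta\tau_{I_w}.
\end{equation}
\end{theorem}

For standard Brownian motion, the endpoints of $I_w$ move linearly and $m(w)=p(1-p)(w^2-(\beta-\alpha)^2)$. In that case \eqref{mixture} cuts the trapezoid into horizontal slices.

The proof rests on the following lemma. It says that the occupation measure accumulated between the exits from two nearby balanced intervals is almost a multiple of a reflected law.

\begin{lemma}\label{layer}
Let $f$ be $1$-Lipschitz, and let $I=[l,r]$ and $J=[l',r']$ satisfy $|l-l'|\le\delta$ and $|r-r'|\le\delta$.

(i) We have $|\varrho_If-\varrho_Jf|\le\delta$.

(ii) Suppose that $l<r$, that $I\subset J$, and that $\eta$ is a probability measure with $\eta h_I=\eta h_J$. Then $\mu=\eta G_J-\eta G_I$ is a nonnegative measure and
\[
\big|\,\mu f-|\mu|\,\varrho_If\,\big|\le\delta|\mu| .
\]
\end{lemma}

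{\bf Proof:} We use the usual comparison argument for reflected paths. Let $Z=Z_0+A-B$, where $A$ and $B$ are nondecreasing and right-continuous and start from $0$. We claim that
\begin{equation}\label{path}
Z_0\le\delta\ \text{ and }\ dA\text{ is carried by }\{t:Z_t\le\delta\}
\quad\Longrightarrow\quad Z_t\le\delta\text{ for all }t.
\end{equation}
Suppose that $Z_t>\delta$, and let $s=\sup\{u\le t:Z_u\le\delta\}$. Since $dA$ does not charge $(s,t]$, we have $Z_s\ge Z_t>\delta$. Hence $s>0$, $Z_{s-}\le\delta$, and $A$ does not jump at $s$. This gives $Z_s\le Z_{s-}\le\delta$, a contradiction.

Part (i) is trivial if either interval is a point. Otherwise, reflect the same path in $I$ and in $J$, starting from $l$ and $l'$, to obtain $R$ and $R'$. The difference $R-R'$ is pushed up only when $R=l$ or $R'=r'$, and in both cases $R-R'\le\delta$. By \eqref{path} and symmetry, $|R_t-R'_t|\le\delta$ for all $t$. This proves (i).

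For (ii), let $\zeta$ be the law of $Y(\tau_I)$ under $P_\eta$, and let $\zeta_-$ and $\zeta_+$ be its restrictions to $(l',l]$ and $[r,r')$. By the strong Markov property, $\mu=(\zeta_-+\zeta_+)G_J$ and
\[
\eta h_J=(\zeta_-+\zeta_+)h_J+\zeta([r',\infty)),\qquad
\eta h_I=|\zeta_+|+\zeta([r',\infty)).
\]
The hypothesis therefore reads
\begin{equation}\label{thin}
(\zeta_-+\zeta_+)h_J=|\zeta_+| .
\end{equation}
We may assume that $\zeta_-+\zeta_+\ne0$. Let $X$ start from the normalization of $\zeta_-+\zeta_+$ and follow the increments of $Y$. Each time it leaves $(l',r')$, restart it from $\zeta_-/|\zeta_-|$ or $\zeta_+/|\zeta_+|$ according to the side of exit. If one of $\zeta_\pm$ vanishes, then by \eqref{thin} no exit occurs on that side, so $X$ is well defined. Equation \eqref{thin} says that $(|\zeta_-|,|\zeta_+|)$ is invariant for the chain of exit sides. As in \eqref{pi}, the time-average law of $X$ is thus $\mu/|\mu|$.

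Now let $R$ be the reflection in $I$ of the same increments, started at the point of $I$ nearest to $X_0$. The difference $X-R$ is pushed up only in two situations. The first is a deposit, after which $X\le l\le R$. The second is when $R=r$, and then $X-R\le r'-r\le\delta$. By \eqref{path} and symmetry, $|X_t-R_t|\le\delta$ for all $t$. Comparing the expected time averages of $f(X)$ and $f(R)$ proves (ii). \done

{\bf Proof of Theorem \ref{mix}:} We first work with general return laws $\eta_\pm$, under the assumption that
\begin{equation}\label{cont}
l\mapsto\eta h_{[l,l+w]}\ \text{ is continuous for each }w>0 .
\end{equation}
By Lemma \ref{facts}(iv), this holds if $Y$ is regular. By continuity of translations in $L^1$, it also holds for every $Y$ if $\eta$ has a density.

Fix $w\in(\beta-\alpha,b-a]$, and slide an interval $I=[l,r]$ of length $w$ through the positions allowed by $[\alpha,\beta]\subset I\subset[a,b]$. In the leftmost position, either $l=a$ or $r=\beta$. If $l=a$, then $\eta h_I\ge\eta h_{[a,b]}=p$ by monotonicity. If $r=\beta$, then $\eta_+h_I=1$, and again $\eta h_I\ge p$. In the same way, $\eta h_I\le p$ in the rightmost position. By \eqref{cont} there is a leftmost balanced position, which we call $I_w$. We also set $I_{\beta-\alpha}=[\alpha,\beta]$, so that $\eta G_{I_{\beta-\alpha}}=0$.

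These intervals are nested. If not, two of them, say $[l_1,r_1]$ and $[l_2,r_2]$, would be balanced and satisfy $l_1<l_2$ and $r_1<r_2$. A small leftward shift of the second has its endpoints between those of the two intervals. It is therefore an allowed position, and it is balanced by monotonicity. This contradicts the choice of $[l_2,r_2]$.

Take a partition $\beta-\alpha=w_0<\dots<w_n=b-a$ of mesh $\delta$, and apply Lemma \ref{layer}(ii) to each pair $I_{w_k}\subset I_{w_{k+1}}$. If $\alpha=\beta$ and $k=0$, the same estimate holds directly, because $I_{w_1}\subset[\alpha-\delta,\alpha+\delta]$. Summing, we obtain for $1$-Lipschitz $f$
\[
\Big|\eta G_{[a,b]}f-\sum_{k=0}^{n-1}\big(m(w_{k+1})-m(w_k)\big)\varrho_{I_{w_k}}f\Big|\le\delta\,m(b-a).
\]
The function $m$ is nondecreasing, and $w\mapsto\varrho_{I_w}f$ is continuous by Lemma \ref{layer}(i). Letting $\delta\to0$ gives \eqref{mixture} with the weights \eqref{weights}. This settles the regular case.

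Now let $Y$ be arbitrary. For small $\epsilon>0$, use the outer interval $J_\epsilon=[a+2\epsilon,b-2\epsilon]$, with $\eta_-$ uniform on $(\alpha-\epsilon,\alpha)$ and $\eta_+$ uniform on $(\beta,\beta+\epsilon)$. Then \eqref{cont} holds, so the resulting steady state has a representation $\pi^\epsilon=\int\varrho_{I^\epsilon_w}M^\epsilon(dw)$.

We claim that $\pi^\epsilon\to\pi$ weakly. Starting from $x+u$ in $J_\epsilon$ is, up to a translation by $u$, the same as starting from $x$ in $J_\epsilon-u$. If $\epsilon_n\to0$ and $|u_n|\le\epsilon_n$, the intervals $J_{\epsilon_n}-u_n$ lie in $(a,b)$ and have a subsequence increasing to $(a,b)$. By Lemma \ref{facts}(iii), for $x\in\{\alpha,\beta\}$ and Lipschitz $f$,
\[
h_{J_\epsilon}(x+u)\to h_{[a,b]}(x),\qquad G_{J_\epsilon}f(x+u)\to G_{[a,b]}f(x)
\]
as $\epsilon\to0$, uniformly in $|u|\le\epsilon$. The claim now follows from the formula for $p$ and from \eqref{pi}.

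Finally, extend each family $I^\epsilon_w$ up to $w=b-a$ by enlarging $J_\epsilon$ symmetrically. The endpoints of $I^\epsilon_w$ are monotone and $1$-Lipschitz in $w$. Along a subsequence, they converge uniformly and $M^\epsilon$ converges weakly. The limiting intervals are nested, and Lemma \ref{layer}(i) allows us to pass to the limit in the representation. \done

The same lemma yields an identity for optimal trigger levels. As in \cite{LR}, let holding cost accrue at rate $\phi(X_t)$, and let a deposit or a withdrawal of size $\xi>0$ cost $C+c\xi$ or $D+d\xi$, respectively. Unlike \cite{LR}, we use the long-run average criterion.

\begin{corollary}\label{cost}
Suppose that $Y$ is regular with finite mean, and that $\phi$ is continuous. If $(a,b)$ locally minimizes the long-run average cost of the band for given $\alpha$ and $\beta$, then that cost equals
\[
\Gamma=\lim_{t\to\infty}\frac1tE\Big[\int_0^t\phi(R_s)\,ds+cK^-_t+dK^+_t\Big],
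\]
where $R$ is the process reflected in $[a,b]$.
\end{corollary}

{\bf Proof:} Fix a small $\epsilon>0$ and a smooth $F$ with $F'=-c$ on $(-\infty,a+\epsilon]$ and $F'=d$ on $[b-\epsilon,\infty)$. Let $\mathcal A$ be the generator of $Y$. The function $f=\phi+\mathcal AF$ is continuous, and It\^o's formula for $F(R_t)$ gives $\Gamma=\varrho_{[a,b]}f$.

For a balanced interval $I=[l,r]$ close to $[a,b]$, let $\gamma_I$ be the average cost of the band $(l,\alpha,\beta,r)$, and let $m_I=E_\eta\tau_I$. This band has the same $p$ and $\eta$ as the original one. The cost of its intervention at $\tau_I$ is $F(Y(\tau_I))$ plus a constant that depends only on the side of exit. The renewal reward theorem and Dynkin's formula therefore give $m_I\gamma_I=k+\eta G_If$, with $k$ independent of $I$. By Lemma \ref{layer}, as balanced intervals $I\subset J$ tend to $[a,b]$,
\begin{equation}\label{marginal}
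m_J\gamma_J-m_I\gamma_I=(m_J-m_I)(\Gamma+o(1)).
\end{equation}

Moreover, $m_J>m_I$ if $I\ne J$. To see this, suppose that the right endpoints satisfy $r<r'$, and remove from $Y$ its jumps larger than $(r'-r)/2$. The remaining process is regular, so by Lemma \ref{facts}(i) it exits $I$ into $[r,r')$ with positive probability. By independence, with positive probability none of the removed jumps has occurred by then. The case of distinct left endpoints is symmetric.

By the sliding argument above, there are balanced intervals arbitrarily close to $[a,b]$ that strictly contain it, and others that are strictly contained in it. Taking $I=[a,b]$ in \eqref{marginal} and using $\gamma_J\ge\gamma_{[a,b]}$ gives $\Gamma\ge\gamma_{[a,b]}$. Taking $J=[a,b]$ and using $\gamma_I\ge\gamma_{[a,b]}$ gives $\Gamma\le\gamma_{[a,b]}$. \done

\section{Analysis of the Shape of $\pi$}\label{shape}

We now determine when the steady state has a single peak.

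\begin{definition}
A locally finite measure on $\R$ is unimodal with mode $z\in[-\infty,\infty]$ if it has a nondecreasing density on $(-\infty,z)$ and a nonincreasing density on $(z,\infty)$. An atom at $z$ is allowed.
\end{definition}

Limits preserve convexity and concavity of distribution functions. Hence a vague limit of unimodal measures is unimodal, and any limit point of their modes is a mode.

Let $U$ and $\widehat U$ be the renewal measures on $[0,\infty)$ of the ascending and descending ladder height processes of $Y$. For compound Poisson $Y$, we use the strict ladder heights of the jump chain. For monotone $Y$, one of the two measures is $\delta_0$ and the other is the potential measure of the subordinator $\pm Y$. The renewal functions $U(y)=U([0,y])$ and $\widehat U(y)=\widehat U([0,y])$ are finite and subadditive, and they are positive for $y>0$.

Let $G^a(x,\cdot)$ be the expected occupation measure of $Y$ before it enters $(-\infty,a]$. With a suitable normalization of $U$ and $\widehat U$,
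\begin{equation}\label{half}
G^a(x,A)=\int_{[0,x-a)}\widehat U(dv)\int_{[0,\infty)}U(ds)\,1_A(x-v+s),\qquad x>a .
\end{equation}
This is Theorem VI.20 of \cite{Be}, or Spitzer's corresponding random walk identity \cite{Sp} in the compound Poisson case. It is usually stated for a closed half-line. The form above follows by exhausting $(a,\infty)$ with closed half-lines and using quasi-left-continuity.

Our criteria involve the following two conditions.

\medskip
\noindent{\bf (A)} The renewal functions $U$ and $\widehat U$ are concave on $[0,\infty)$.

\smallskip
\noindent{\bf (B)} Either $h_L$ is convex on $(-\infty,L)$ for every $L>0$, or $h_L$ is concave on $(0,\infty)$ for every $L>0$.
\medskip

By \eqref{dual}, the first alternative in (B) says that every $\varrho_{[l,r]}$ is unimodal with mode $l$. The second says that every $\varrho_{[l,r]}$ is unimodal with mode $r$.

\begin{theorem}\label{one}
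The steady state is unimodal under every band with $\alpha=\beta$ if and only if {\rm(A)} holds. In that case $G_{[a,b]}(x,\cdot)$ is unimodal with mode $x$ whenever $a<x<b$.
\end{theorem}

{\bf Proof:} Under the band $(a,x,x,b)$, the steady state is a multiple of $G_{[a,b]}(x,\cdot)$.

Assume (A). Then $U$ and $\widehat U$ have nonincreasing densities $u$ and $\widehat u$ on $(0,\infty)$. By \eqref{half}, the density of $G^a(x,\cdot)$ at a point $y\ne x$ is
\[
\int_{[0,x-a)}u(y-x+v)\,\widehat U(dv)\ \text{ if }y>x,\qquad
\int_{[0,y-a)}\widehat u(x-y+s)\,U(ds)\ \text{ if }a<y<x .
\]
The first expression is nonincreasing in $y$, and the second is nondecreasing. With $\tau=\tau_{[a,b]}$, the strong Markov property gives
\[
G_{[a,b]}(x,\cdot)=G^a(x,\cdot)-E_x\big[G^a(Y_\tau,\cdot);\,Y_\tau\ge b\big].
\]
On $(x,b)$ the first term has a nonincreasing density. The subtracted term has a nondecreasing density there, because $Y_\tau\ge b$. Since $G_{[a,b]}(x,\cdot)$ is nonnegative and vanishes on $[b,\infty)$, it has a nonincreasing density on $(x,\infty)$. The same argument applied to $-Y$ gives a nondecreasing density on $(-\infty,x)$.

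Conversely, suppose that all these measures are unimodal, with arbitrary modes. Letting $b\to\infty$ shows that $G^{-\epsilon}(0,\cdot)$ is unimodal. By \eqref{half}, the measure $G^{-\epsilon}(0,\cdot)/\widehat U([0,\epsilon))$ is the convolution of $U$ with a probability measure on $(-\epsilon,0]$. Letting $\epsilon\to0$ shows that $U$ is unimodal, with some mode $z\in[0,\infty]$.

If $z=0$, then $U$ is concave. If $z>0$, the renewal function vanishes at $0$ and is both convex and subadditive on $[0,z)$. Hence $U(y)=ky$ there, for some constant $k$. Subadditivity then makes $U$ $k$-Lipschitz on $[0,\infty)$. Its density thus equals $k$ on $(0,z)$, and is nonincreasing and at most $k$ beyond $z$. So $U$ is concave in this case too. The same argument applies to $\widehat U$. \done

Condition (A) holds if each of the tails $\nu((y,\infty))$ and $\nu((-\infty,-y))$ is log-convex on $(0,\infty)$ or vanishes. Indeed, by Vigon's identity \cite{Vi}, the L\'evy measure of the ascending ladder height process has tail proportional to $\int\nu((y+v,\infty))\,\widehat U(dv)$, which is then log-convex or zero. A possibly killed subordinator with such a tail has a concave renewal function \cite[Chapter 11]{SSV}. This covers stable processes and jump diffusions with hyperexponential jumps.

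We turn to bands with two return levels.

\begin{theorem}\label{two}
The steady state is unimodal under every band if and only if {\rm(A)} and {\rm(B)} hold. In that case $\alpha$ is a mode under the first alternative in {\rm(B)}, and $\beta$ is a mode under the second.
\end{theorem}

For the necessity of (B) we need one more lemma.

\begin{lemma}\label{ends}
If $\varrho_{[0,L]}$ is unimodal for every $L>0$, then {\rm(B)} holds.
\end{lemma}

{\bf Proof:} Fix $L$ and write $h=h_L$. For $0<\epsilon<L$, let $\Delta_\epsilon(x)=h(x+\epsilon)-h(x)$ and $I=[0,L-\epsilon]$. Both $I$ and $I+\epsilon$ lie in $[0,L]$, so the strong Markov property gives
\begin{equation}\label{diff}
\Delta_\epsilon(x)=E_x\big[\Delta_\epsilon(Y(\tau_I))\big]\le\max\{h(\epsilon),\,1-h(L-\epsilon)\},\qquad x\in\R .
\end{equation}
By \eqref{dual}, there is a $z\in[0,L]$ such that $h$ is convex on $(-\infty,z)$ and concave on $(z,\infty)$. We show that $z$ may be taken to be $0$ or $L$.

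Suppose that $0<z<L$. Then $h(\epsilon)/\epsilon$ and $(1-h(L-\epsilon))/\epsilon$ tend to the finite limits $h'(0+)$ and $h'(L-)$ as $\epsilon\to0$. Summing \eqref{diff} over small steps shows that $h$ is Lipschitz, with constant equal to the larger of these limits. If the larger one is $h'(0+)$, then $h'$ equals this maximal value throughout $(0,z)$, and so $h$ is concave on $(0,\infty)$. In the other case, $h$ is convex on $(-\infty,L)$.

Thus $(0,\infty)$ is the union of the set of $L$ for which $\varrho_{[0,L]}$ has mode $0$ and the set for which it has mode $L$. Both sets are relatively closed, by Lemma \ref{layer}(i). If (B) fails, both are nonempty, and so they have a common point $L$. For this $L$ we have $h(x)=x/L$ on $[0,L]$. Hence $\Delta_\epsilon$ equals $\epsilon/L$ on $I$ and is strictly smaller off $I$. The equality in \eqref{diff} now forces $Y(\tau_I)\in I$ almost surely, from every starting point in $I$. By Lemma \ref{facts}(ii), $Y$ has no jumps. But (B) holds for a Brownian motion with any drift, and for a pure drift. This is a contradiction. \done

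{\bf Proof of Theorem \ref{two}:} Suppose that all steady states are unimodal. Then (A) holds by Theorem \ref{one}. By Theorem \ref{mix} and Lemma \ref{layer}(i), the steady state under $(-\epsilon,0,L,L+\epsilon)$ converges to $\varrho_{[0,L]}$ as $\epsilon\to0$. So $\varrho_{[0,L]}$ is unimodal, and Lemma \ref{ends} gives (B).

Conversely, assume (A) and the first alternative in (B). By Theorem \ref{one}, both $G_{[a,b]}(\alpha,\cdot)$ and $G_{[a,b]}(\beta,\cdot)$ have nondecreasing densities on $(-\infty,\alpha)$. By \eqref{pi}, so does $\pi$. Each interval $I_w$ in Theorem \ref{mix} has left endpoint at most $\alpha$, so each $\varrho_{I_w}$ has a nonincreasing density on $(\alpha,\infty)$. By \eqref{mixture}, so does $\pi$. Hence $\pi$ is unimodal with mode $\alpha$. The second alternative is symmetric. \done

Condition (B) is restrictive when there are jumps in both directions.

\begin{theorem}\label{both}
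Suppose that $Y$ has jumps of both signs and that $E_0e^{sY_1}\in(1,\infty]$ for every real $s\ne0$. Then there is a band whose steady state is not unimodal.
\end{theorem}

By Jensen's inequality, the condition on $E_0e^{sY_1}$ holds whenever $E_0Y_1=0$.

\medskip
{\bf Proof:} We show that (B) fails. By symmetry, it is enough to exclude the first alternative, so suppose that it holds. By Lemma \ref{facts}(ii), we may fix $x>0$ so small that, with $T=\inf\{t:Y_t\le x\}$,
\[
\kappa:=1-E_{2x}\big[Y_T^+/x;\ T<\infty\big]>0 .
\]
For $L>2x$, the strong Markov property at $\tau=\tau_{[x,L]}$ gives
\[
h_L(2x)=h_{L-x}(x)+E_{2x}\big[h_L(Y_\tau);\ Y_\tau\le x\big].
\]
The function $h_L$ is convex on $(-\infty,L)$ and vanishes on $(-\infty,0]$. Hence $h_L(2x)\ge2h_L(x)$, and $h_L(y)\le(y^+/x)h_L(x)$ for $y\le x$. It follows that
\begin{equation}\label{decay}
h_{L-x}(x)\ge(1+\kappa)\,h_L(x),\qquad L>2x .
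\end{equation}
Note that $h_L(x)>0$ by Lemma \ref{facts}(i).

Suppose first that $Y$ does not drift to $-\infty$. Then $\sup_tY_t=\infty$ almost surely, so $h_L(L-x)\to1$ as $L\to\infty$. The strong Markov property gives $h_L(x)\ge h_{L-x}(x)\,h_L(L-x)$, which contradicts \eqref{decay}.

Suppose next that $Y$ drifts to $-\infty$. By \eqref{decay}, $h_L(x)$ decays exponentially in $L$. Applying the compensation formula to the jumps of size at least $L$ up to time $\tau_{[0,2x]}$, we get
\[
h_L(x)\ge E_x[\tau_{[0,2x]}]\,\nu([L,\infty)),\qquad L>2x .
\]
Hence $E_0e^{sY_1}<\infty$ for small $s>0$. The mean therefore exists, and it lies in $[-\infty,0)$. Thus $E_0e^{sY_1}<1$ for small $s>0$, contrary to the hypothesis. \done

For instance, a symmetric stable process of index less than $2$ has a unimodal steady state under every band with one return level, but not under every band with two.

\section{An Example}\label{example}

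We first specialize the criteria to the setting of \cite[Section 4]{LR}. Suppose that $Y$ has no negative jumps and is not monotone. Let $\psi(s)=\log E_0e^{sY_1}$ for $s\le0$, and let $\Phi\ge0$ be the largest root of $\psi(-s)=0$. Then $\Phi>0$ exactly when $E_0Y_1>0$. The scale function $W$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/\psi(-s)$ for $s>\Phi$.

\begin{proposition}\label{scale}
For such a process, the steady state is unimodal under every band with $\alpha=\beta$ if and only if $W(y)-\Phi\int_0^yW(v)\,dv$ is concave on $[0,\infty)$. If $E_0Y_1\le0$, this is also equivalent to unimodality under every band. If $E_0Y_1>0$, unimodality under every band holds if and only if, in addition, $W(0)=0$ and $W$ is convex.
\end{proposition}

{\bf Proof:} By \cite[Section 6.5.2]{Ky}, the descending ladder height process is a unit drift killed at rate $\Phi$, and the ascending one has Laplace exponent $\psi(-s)/(s-\Phi)$. Thus $\widehat U$ is concave and $U(y)=W(y)-\Phi\int_0^yW(v)\,dv$. The first assertion now follows from Theorem \ref{one}.

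By \cite[Theorem 8.1]{Ky},\footnote{The ratio $W(L-x)/W(L)$ is the probability of a downward exit. The two exit probabilities appear interchanged in \cite[Section 4]{LR}, which affects the weights in the steady-state formula given there.}
\[
h_L(x)=1-\frac{W(L-x)}{W(L)},\qquad 0\le x<L .
\]
So the first alternative in (B) says that $W$ is concave on $[0,\infty)$. The second says that $W(0)=0$ and $W$ is convex. If $\Phi=0$, the first alternative coincides with (A). If $\Phi>0$, it is impossible, because the Laplace transform of $W$ diverges at $\Phi$. Theorem \ref{two} completes the proof. \done

Now let
\[
Y_t=x+\vartheta t+\sigma B_t+N_t,
\]
where $\sigma>0$, $B$ is a standard Brownian motion, and $N$ is an independent compound Poisson process with L\'evy measure $\theta e^{-\theta y}dy$ on $(0,\infty)$.

\begin{theorem}
For this process, the steady state is unimodal under every band with $\alpha=\beta$. It is unimodal under every band if and only if $\vartheta\le-1/\theta$ or $\vartheta\ge0$.
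\end{theorem}

{\bf Proof:} We have
\[
\frac{s}{\psi(-s)}=\frac{\theta+s}{Q(s)},\qquad Q(s)=\Big(\frac{\sigma^2s}{2}-\vartheta\Big)(\theta+s)-1 .
\]
Since $Q(-\theta)=-1$, the roots of $Q$ satisfy $s_2<-\theta<s_1$. Partial fractions give $W(0)=0$ and
\[
W'(y)=\frac{2}{\sigma^2(s_1-s_2)}\Big[(\theta+s_1)e^{s_1y}-(\theta+s_2)e^{s_2y}\Big].
\]
Both exponentials have positive coefficients, so $W'$ is convex.

If $\vartheta\le-1/\theta$, then $E_0Y_1\le0$ and $Q(0)\ge0$. Hence $\Phi=0$, $s_1\le0$, and $W$ is concave.

If $\vartheta>-1/\theta$, then $\Phi=s_1>0$. The Laplace transform of the measure $U$ is $2(\theta+s)/(\sigma^2s(s-s_2))$, so its density is
\[
\frac{2}{\sigma^2}\Big[\frac{\theta}{|s_2|}+\Big(1-\frac{\theta}{|s_2|}\Big)e^{s_2y}\Big].
\]
This is decreasing, and so (A) holds. Since $W'$ is convex, $W$ is convex if and only if $W''(0+)\ge0$. Finally,
\[
W''(0+)=\frac{2}{\sigma^2}(\theta+s_1+s_2)=\frac{4\vartheta}{\sigma^4}.
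\]
The result follows from Proposition \ref{scale}. \done

Thus unimodality can fail exactly when the balance drifts down between jumps but grows on average. The main example of \cite{LR}, in which $\vartheta=0$, lies on the boundary of this range.

Inside the range, it is easy to exhibit a band with two peaks. By \cite[Theorem 8.7]{Ky}, $G_{[a,b]}(x,\cdot)$ has density $W(b-x)W(y-a)/W(b-a)-W(y-x)$. By \eqref{balance} and \eqref{pi}, the density of $\pi$ on $(\alpha,\beta)$ is therefore proportional to $W(y-a)-W(y-\alpha)$. For $-1/\theta<\vartheta<0$, the strictly convex function $W'$ attains its minimum at some $y_*>0$. Under any band with $\alpha-a<y_*<\beta-\alpha$, the density falls just to the right of $\alpha$ and rises just to the left of $\beta$.

\appendix
\section{Appendix}

Here we prove the elementary facts about exits that were used above. Parts (i) and (ii) have mirror images for downward exits, which we cite under the same numbers.

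\begin{lemma}\label{facts}
Let $I=[l,r]$ and $l<x<r$.

(i) If the paths of $Y$ are not almost surely nonincreasing, then $h_I(x)>0$.

(ii) If $Y$ has positive jumps, there is an $\epsilon>0$, depending only on $\nu$, such that $P_x[Y(\tau_I)>r]>0$ whenever $r-x<\epsilon$.

(iii) If intervals $I_n$ increase to $(l,r)$, then $h_{I_n}(x)\to h_I(x)$, and $G_{I_n}(x,\cdot)\to G_I(x,\cdot)$ in total variation.

(iv) If $Y$ is regular, then $h_I$ is continuous on $\R$.
\end{lemma}

{\bf Proof:} Suppose that $\nu((2\epsilon,\infty))>0$, and write $Y=Y'+N$, where $N$ is the independent compound Poisson process of jumps larger than $2\epsilon$. Given a neighborhood of $x$, there is a $t>0$ such that $Y'$ stays in it during $[0,t]$ with positive probability. Independently, $N$ makes any prescribed number of jumps during $[0,t]$ with positive probability. Using many jumps gives (i), and using one jump gives (ii). If $Y$ has no positive jumps, then (i) follows because $h_I(x)$ is a ratio of positive values of a scale function \cite[Theorem 8.1]{Ky}.

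For (iii), the times $\tau_{I_n}$ increase to a limit $\tau\le\tau_I<\infty$. By quasi-left-continuity, $Y(\tau_{I_n})\to Y(\tau)$ almost surely. Hence $Y(\tau)\notin(l,r)$, so $\tau=\tau_I$, and the exit sides agree for all large $n$. Both assertions follow by dominated convergence.

For (iv), work under $P_0$ and let $T^+_y=\inf\{t\ge0:Y_t\ge y\}$. Fix $y$. As $y'\uparrow y$, we have $T^+_{y'}\to T^+_y$ almost surely, by quasi-left-continuity. As $y'\downarrow y$, the times $T^+_{y'}$ decrease to $\inf\{t\ge0:Y_t>y\}$. By regularity and the strong Markov property, this limit equals $T^+_y$ almost surely. The same holds for $T^-_y=\inf\{t\ge0:Y_t\le y\}$. For every real $v$ we have $h_I(v)=P_0[T^+_{r-v}<T^-_{l-v}]$, and these two times differ almost surely. Continuity follows by dominated convergence. \done

\end{document}
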